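# Generic structure of extremals in optimal control problems with several state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of shooting methods for state constrained optimal control assumes that the extremal has finitely many junction points, all nondegenerate. We determine for which orders of the constraints this is generic. The smooth nonlinear data are fixed; we perturb the bounds by smooth functions of time and add to the cost a time dependent term linear in the control. We consider extremals with continuous control that satisfy the linear independence and strong Legendre-Clebsch conditions, with no constraint active at the initial or final time. For a generic perturbation, their junction points can accumulate only if those of a constraint of order at least three, or of two constraints of order two, do. When they do not accumulate, all junctions are nondegenerate, no boundary arc has order greater than two, and the shooting Jacobian is invertible. Thus shooting is generically well-posed at these extremals for any number of first order constraints together with at most one of order two. For every other list of orders, we give a strongly convex problem in which finiteness is not generic.

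**Keywords:** optimal control, state constraints, junction points, genericity, shooting algorithm.

## 1. Introduction

The shooting algorithm for state constrained problems reduces Pontryagin's principle to finitely many equations. It goes back to Bryson, Denham and Dreyfus (1963), Jacobson, Lele and Speyer (1971) and Maurer (1979). Its theory is due to Malanowski and Maurer (1998) for first order constraints, and to Bonnans and Hermant (2009a,b) for several constraints of arbitrary orders. We refer to Bonnans and Hermant (2009b), the starting point of this work, as BH.

This theory is conditional. The unknown extremal must have finitely many junction points, no two constraints may share one, the junctions must be nontangential, and a second order condition must hold. Sensitivity analysis needs strict complementarity as well. These hypotheses cannot be read from the data, and it is natural to ask whether they describe the typical problem.

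Finiteness is known to fail for some constraints of order three or more. See Robbins (1980), Milyutin (2000), Borisov, Gael and Zelikin (2012), and, for time-optimal problems, Wang et al. (2024) and Karamzin et al. (2026). Remark 3 of BH records the belief that boundary arcs of such orders are ill-posed. For lower orders the hypotheses are commonly treated as typical, but we know of no proof.

In nonlinear programming, Spingarn and Rockafellar (1979) obtained the analogous genericity by applying Sard's theorem to each possible active set. Here the contact sets are a priori arbitrary closed sets, so there is no countable list of cases. For the scalar obstacle problem, generic regularity was conjectured by Schaeffer (1974) and proved in low dimensions by Monneau (2003) and Figalli, Ros-Oton and Serra (2020). Their proofs use a comparison principle, which is lost with coupled constraints or with a second order one.

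We answer the question for the extremals of Definition 1, which are essentially those of BH without any structural hypothesis. The perturbations are time dependent bounds and time dependent cost terms linear in the control. If $q_1,\dots,q_r$ are the orders, then finiteness, nondegeneracy and well-posedness of shooting are generic for all problems with these orders if and only if
$$\sum_{i=1}^r (q_i-1)\le 1 .$$
For arbitrary orders, accumulation of junction points is the only generic obstruction. No convexity, analyticity or second order sufficient condition is assumed.

The proof has two ingredients. The first is a transversality lemma that needs no knowledge of the contact sets. It says that, generically, two independent relations on suitable derivatives of the bounds never hold at the same time. The second is a local analysis showing that an accumulation of junction points of low order forces two such relations.

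Section 2 states the results. Section 3 collects estimates on the alternative optimality system, and Section 4 proves the transversality lemma. Accumulation points are studied in Section 5 and the shooting algorithm in Section 6. Section 7 shows on two academic problems that the bound on the orders is sharp.

**Notation.** We write $y_t$ for the value at time $t$, $[y_\tau]$ for a jump, and $\{i:j\}$ for a range of integers. Index sets used as subscripts select components, rows or columns. When two objects $z,z'$ are compared, $\Delta z:=z'-z$. Limits of functions defined almost everywhere are essential limits.

## 2. Regular extremals

### 2.1. Statement

Let $E:=C^\infty([0,T],\mathbb R^r\times\mathbb R^m)$. For $e=(\alpha,\beta)\in E$, consider
$$
(P_e)\qquad
\begin{cases}
\text{Min}\ \displaystyle\int_0^T\big(\ell(u_t,y_t)+\beta_t\cdot u_t\big)\,dt+\phi(y_T);\\[1mm]
\dot y_t=f(u_t,y_t),\quad y_0=y^0;\qquad g(y_t)\le\alpha_t,\quad t\in[0,T].
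\end{cases}
$$
Here $u_t\in\mathbb R^m$, $y_t\in\mathbb R^n$, and $f,g,\ell,\phi$ are fixed $C^\infty$ mappings. Set $g_i^{(0)}:=g_i$ and $g_i^{(k+1)}:=g^{(k)}_{i,y}f$. The *order* $q_i$, assumed finite, is the first $k$ for which $g_i^{(k)}$ depends on $u$. Put $G_i:=g_i^{(q_i)}$ and $H:=\ell+pf$. Along a trajectory, define
$$x_i:=\alpha_i-g_i(y),\qquad a_i:=\alpha_i^{(q_i)},\qquad w_i:=x_i^{(q_i)}=a_i-G_i(u,y).\tag{1}$$
Constraint $i$ is *active* when $x_i=0$.

**Definition 1.** A *regular extremal* of $(P_e)$ consists of a feasible trajectory $(u,y)$ with $u$ continuous, nonnegative measures $\mu_i$ carried by $\{x_i=0\}$, and a costate $p$ of bounded variation, such that
$$-dp=H_y\,dt+\sum_i g_i'(y)\,d\mu_i,\qquad p_T=\phi'(y_T),$$
the control $u_t$ minimizes $v\mapsto H(v,y_t,p_t)+\beta_t\cdot v$ for a.a. $t$, and:

- **(H1)** no constraint is active at time $0$ or $T$;
- **(H2)** at each time, the gradients $G_{i,u}$ of the active constraints are linearly independent;
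- **(H3)** $H_{uu}(u_t,y_t,p_t)$ is uniformly positive definite.

A *junction point* of constraint $i$ is a boundary point of $\{x_i=0\}$. If there are finitely many junction points, they divide $[0,T]$ into *arcs*. Those of constraint $i$ are then the *entry* and *exit* points of its *boundary arcs*, and its isolated contacts, or *touch points*.

**Definition 2.** A regular extremal is *nondegenerate* if:

- **(N1)** it has finitely many junction points, and each belongs to a single constraint;
- **(N2)** at each touch point $\tau$ of constraint $i$, we have $q_i\ge2$, $\mu_i(\{\tau\})>0$ and $\ddot x_{i,\tau}>0$;
- **(N3)** at each entry or exit point of constraint $i$, we have $q_i\le2$, and $x_i^{(q_i+1)}$ has a nonzero limit on the inactive side;
- **(N4)** on each arc, the densities of the multipliers of the active constraints are bounded below by a positive constant.

**Definition 3.** A closed set $Z\subset E$ is *thin* if, for some finite dimensional subspace $V$, it meets every translate of $V$ in a Lebesgue null set. A set is *negligible* if it is covered by countably many thin sets. A property is *generic* if it holds outside a negligible set.

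A thin set has empty interior, so a generic property holds on a dense $G_\delta$ subset of $E$. It is also prevalent in the sense of Hunt, Sauer and Yorke (1992).

### 2.2. Main results

In the first two theorems, the data $f,g,\ell,\phi,y^0,T$ and the orders are arbitrary.

**Theorem 1.** *For generic $e$, every regular extremal of $(P_e)$ has the following property. Let $J$ be the set of constraints whose junction points accumulate at a given time from a given side. If $J\neq\emptyset$, then $\sum_{i\in J}(q_i-1)\ge2$.*

Let $\mathcal F(\theta,e)$ be the shooting mapping of BH, equation (123), with time added as a state variable. The vector $\theta$ contains the initial costate, the costate jump parameters at entry and touch points, and the junction times. The value of $\mathcal F$ lists the residuals of the final costate condition and of the junction conditions.

**Theorem 2.** *For generic $e$, every regular extremal of $(P_e)$ with finitely many junction points is nondegenerate, and $D_\theta\mathcal F$ is invertible at it.*

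In particular, for generic $e$, a regular extremal having a boundary arc of order at least three has infinitely many junction points.

**Theorem 3.** *Let $\sum_i(q_i-1)\ge2$. There exist a strongly convex linear quadratic problem with these orders and a nonempty open set $O\subset E$ with the following properties. The solution of $(P_e)$ is a regular extremal for all $e\in O$. It has infinitely many junction points for all $e\in O$ outside a negligible set.*

The three theorems give the classification at once.

**Corollary 1.** *For positive integers $q_1,\dots,q_r$, the following are equivalent.*

(i) $\sum_i(q_i-1)\le1$.

(ii) *For every problem with these orders and generic $e$, all regular extremals have finitely many junction points.*

(iii) *For every problem with these orders and generic $e$, all regular extremals are nondegenerate and have an invertible shooting Jacobian.*

## 3. The alternative optimality system

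### 3.1. Lipschitz continuity of the control

Following Maurer (1979), associate with a regular extremal
$$\eta^{i,1}_t:=\mu_i((t,T]),\quad \eta^{i,k}_t:=\int_t^T\eta^{i,k-1}_s ds,\quad \eta_i:=\eta^{i,q_i},\quad
\pi:=p-\sum_{i}\sum_{k=1}^{q_i}\eta^{i,k}g^{(k-1)}_{i,y}.$$
With $\mathcal H:=\ell+\pi f+\eta G$, we have (see Section 2.3 of BH)
$$-\dot\pi=\mathcal H_y,\qquad \pi_T=\phi'(y_T),\qquad \mathcal H_u+\beta=0,\qquad \mathcal H_{uu}=H_{uu}.\tag{2}$$
On an interval where constraint $i$ is inactive, $\eta_i$ is a polynomial of degree less than $q_i$. For a smooth function $v$ vanishing near $0$, integration by parts gives
$$\int_0^T v\,d\mu_i=\int_0^T v^{(q_i)}\eta_i\,dt.\tag{3}$$
Put $\Gamma:=G_uH_{uu}^{-1}G_u^\top$. By (H2)-(H3), $\Gamma_{II}$ is positive definite whenever the constraints in $I$ are active. For first order constraints, the next lemma goes back to Hager (1979).

**Lemma 1.** *Along a regular extremal, $u$, $\eta$ and $w$ are Lipschitz, and*
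$$\dot w=\Gamma\dot\eta+\text{a continuous function}.\tag{4}$$

*Proof.* If $q_i\ge2$, then $\eta_i$ is Lipschitz. A jump of $\eta$ involves only active constraints and satisfies $[\eta]G_u=0$ by (2), so it vanishes. Thus $\eta$ is continuous and of bounded variation. By (2) and (H3), $u$ is locally a smooth function of $(y,\pi,\eta,\beta)$. The chain rule gives $dw=\Gamma\,d\eta+\rho\,dt$, with $\rho$ continuous.

Let $S$ be the set of times at which the active first order constraints form a given set $I$. On $S$ we have $w_I=\dot x_I=0$. The derivative measure of a continuous function of bounded variation vanishes on each of its level sets. Moreover $d\eta_j=0$ on $S$ for the other first order constraints. Hence the restriction of $\Gamma_{II}d\eta_I$ to $S$ has a bounded density. Since $\Gamma_{II}^{-1}$ is bounded on the closure of $S$, and there are finitely many sets $I$, $\eta$ is Lipschitz. ∎

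### 3.2. Reduction on one side of a given time

Fix a regular extremal, a time $\tau\in(0,T)$ and a side, left $(-)$ or right $(+)$. Let $I=I^\pm$ be the set of constraints active at times $t\ne\tau$ arbitrarily close to $\tau$ on that side. They are active at $\tau$, and $w_{I,\tau}=0$ by Rolle's theorem. The other constraints are inactive on a short open interval adjacent to $\tau$. We call it the *side interval* and shrink it when needed. Set
$$\kappa:=\big(y,\ \pi,\ (\eta^{j,k})_{j\notin I,\ k\in\{1:q_j\}}\big),\qquad A:=\Gamma_{II}^{-1},$$
and let $\kappa^\pm$ be the limit of $\kappa$ at $\tau$.

Consider the equations $\mathcal H_u+\beta=0$ and $G_I=a_I-w_I$. By the implicit function theorem, they give $(u,\eta_I)$, near its value at $\tau$, as a smooth function of $(\kappa,a_I-w_I,\beta)$. So on the side interval
$$\dot\kappa=\Xi(\kappa,a_I-w_I,\beta),\qquad \eta_I=b^0(\kappa,a_I-w_I,\beta),\qquad w_j=c_j^0(\kappa,a_j,a_I-w_I,\beta)\quad(j\notin I),$$
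with $\Xi,b^0,c^0_j$ smooth.

Let $b^k$ and $c_j^k$ be the $k$th total time derivatives of $b^0$ and $c_j^0$, computed from this differential equation *as if $w_I$ were constant*. They are smooth functions of $\kappa$, $w_I$ and the derivatives of $a$ and $\beta$ up to order $k$. Differentiating the implicit equations gives
$$\frac{\partial b^k}{\partial a_I^{(k)}}=-A,\qquad \frac{\partial c_j^k}{\partial a^{(k)}}=L_j^I,\quad\text{where } L^I_jv:=v_j-\Gamma_{jI}Av_I .\tag{5}$$
Along the extremal, $A$ and $b^k$ are Lipschitz in time, and
$$\dot\eta_I=b^1+A\dot w_I,\qquad \frac{d}{dt}b^k=b^{k+1}+\frac{\partial b^k}{\partial w_I}\dot w_I .\tag{6}$$
We write $b^k(\tau)$ and $c^k_j(\tau)$ for the limits at $\tau$.

If the side interval lies in an arc, then $w_I=0$ on it. The extremal is then smooth up to $\tau$, with $b^k=\eta_I^{(k)}$ and $c_j^k=w_j^{(k)}$. The density of $\mu_i$, for $i\in I$, is $(-1)^{q_i}b_i^{q_i}$.

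### 3.3. Comparison of two extremals

The next lemma is a variant of the $L^2$ stability estimates of Dontchev and Hager (1998). A term of finite rank replaces coercivity.

**Lemma 2.** *Fix $L>0$ and a regular extremal of $(P_{\bar e})$ with control $\bar u$. There exist a neighborhood of $(\bar e,\bar u)$ in $E\times C^0$, positive constants $c,C,K$, and smooth functions $h_1,\dots,h_l$, orthonormal in $L^2(0,T,\mathbb R^m)$, with the following property.*

*Take two regular extremals with $(e,u)$ in this neighborhood, total multiplier mass at most $L$, and $H_{uu}\ge 1/L$. Put $d:=\|\Delta u\|_2+\|\Delta\beta\|_2$ and $\Pi v:=(\int h_k\cdot v\,dt)_{k\in\{1:l\}}$. Then*
$$\|\Delta y\|_\infty+\|\Delta\pi\|_\infty+\|\Delta\eta\|_2\le Cd,\tag{7}$$
$$c\|\Delta u\|_2^2\le K|\Pi\Delta u|^2-\int_0^T\Delta\beta\cdot\Delta u\,dt-\int_0^T\Delta\alpha\cdot d\Delta\mu .\tag{8}$$

*Proof.* a) The functions $y,p,\pi,\eta$ are uniformly bounded, and $\|\Delta y\|_\infty\le C\|\Delta u\|_2$. Cover $[0,T]$ by finitely many overlapping intervals. Choose them so that on each one some set $I$ of constraints has uniformly independent gradients $G_{i,u}$, and the others are inactive, for all extremals considered. On the last interval take $I=\emptyset$, so that $\eta=0$ there.

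We prove (7) backwards, one interval at a time. For $j\notin I$, the function $\Delta\eta_j$ is a polynomial of degree less than $q_j$ on the current interval. Its $L^2$ norm on the overlap has already been estimated, so $|\Delta\eta_j|\le Cd$. The stationarity condition in (2) then gives, pointwise,
$$|\Delta\eta_I|\le C(|\Delta u|+|\Delta\beta|+|\Delta\pi|+d).$$
Gronwall's lemma applied to the equation of $\Delta\pi$ completes the step.

b) Let $\mathcal L$ be the cost of $(P_e)$ plus $\int g(y)\cdot d\mu$, viewed as a function of the control, where $e$ and $\mu$ belong to the first extremal. Integrating by parts with its costate, and using $H_u=-\beta$, we get
$$\mathcal L(u')-\mathcal L(u)=\int_0^T\big(H(u',y',p)-H(u,y,p)-H_u\Delta u-H_y\Delta y\big)dt+O(\|\Delta y\|_\infty^2).$$
In a small neighborhood, this is at least $c\|\Delta u\|_2^2-C\|\Delta y\|_\infty^2$. Exchange the two extremals and add. The left-hand sides sum to
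$$-\int\Delta\beta\cdot\Delta u\,dt-\int\Delta\alpha\cdot d\Delta\mu+\int\Delta x\cdot d\Delta\mu ,$$
and the last integral is nonpositive by complementarity.

It remains to absorb $\|\Delta y\|^2_\infty$. The linearized control-to-state operator at $\bar u$ is compact from $L^2$ to $C^0$. It sends $\Delta u$ to $\Delta y+o(1)\|\Delta u\|_2$ as the neighborhood shrinks. Given $\varepsilon>0$, take sufficiently many elements of a smooth orthonormal basis. Then $\|\Delta y\|_\infty\le\varepsilon\|\Delta u\|_2+C|\Pi\Delta u|$ in a small neighborhood, and (8) follows. ∎

## 4. A transversality lemma

Let $k_*:=2\max_i q_i+1$. Denote by $\|e\|$ the $C^{k_*}$ norm, and by $\operatorname{jet}_\tau e$ the derivatives of $e$ at $\tau$ up to order $k_*$.

A *marked extremal* is a regular extremal of some $(P_e)$ together with a time $\tau\in(0,T)$. Its *type* is $(I^-,I^+,I^0)$, where
$$I^0:=\{i\notin I^-\cup I^+;\ \mu_i(\{\tau\})=0\}.$$
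We give the marked extremals of one type the topology of convergence of $(e,u,\tau,\kappa^-,\kappa^+,\eta_\tau)$, with $e\in E$ and $u\in C^0$. This topology has a countable base.

For a given type, call the derivative $\alpha_i^{(k)}$ *free* in each of these cases:

- $k\ge q_i$;
- $k\ge1$ and $i\notin I^-\cup I^+$;
- $k\ge0$ and $i\in I^0$.

The idea is that a free derivative can be changed at $\tau$ with little effect on the extremal in $L^2$, apart from the effect of moving $\tau$.

**Lemma 3.** *Let $\mathcal B$ be a set of marked extremals of one type. Assume that each element has a neighborhood in $\mathcal B$ on which*
$$\Phi(\kappa^-,\kappa^+,\operatorname{jet}_\tau e)=0,$$
*where $\Phi$ is a smooth $\mathbb R^2$-valued function whose differential with respect to the free derivatives has rank two at that element. Then the set of $e$ occurring in $\mathcal B$ is negligible.*

*Proof.* a) *Localization.* Splitting $\mathcal B$ into countably many parts, we may assume that the bounds of Lemma 2 hold with a fixed integer $L$. We may also fix rationals $t_1<\tau<t_2$ such that the constraints outside $I^-$ are inactive on $[t_1,\tau)$, and those outside $I^+$ on $(\tau,t_2]$. Since the topology has a countable base, it suffices to treat a small neighborhood of one element, with marked time $\bar\tau$. Apply Lemma 2 at this element, and compare two elements of the neighborhood.

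The functions $y$ and $\pi$ are uniformly Lipschitz in time. The other components of $\kappa^\pm$ are derivatives of polynomials that (7) controls on a fixed interval next to $t_1$ or $t_2$. Therefore
$$|\Delta\kappa^\pm|\le C_0(d+|\Delta\tau|).\tag{9}$$
If $i\notin I^-\cup I^+$, then $\mu_i=\nu_i\delta_\tau$ on $(t_1,t_2)$. Here $\nu_i$ is the difference of the two constant values of $\eta^{i,1}$, so likewise $|\Delta\nu_i|\le C_0d$. Constants denoted $C_0$ do not depend on the number $\varepsilon$ introduced next; constants denoted $C$ may.

b) *Two directions with a small effect.* Let $\lambda(\alpha)\in\mathbb R^2$ be the differential of $\Phi$ at the reference element, applied to $\operatorname{jet}_{\bar\tau}(\alpha,0)$. By hypothesis, there are two jets with only free components that this differential maps to the canonical basis of $\mathbb R^2$. Multiply their Taylor polynomials by a narrow cutoff around $\bar\tau$. This gives $v^1,v^2\in C_c^\infty((t_1,t_2),\mathbb R^r)$. We claim that, for any $\varepsilon>0$, the cutoff and then the neighborhood can be chosen so that
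$$\Big|\int v^k\cdot d\Delta\mu\Big|\le C_0\varepsilon d+C|\Delta\tau|,\qquad k=1,2.\tag{10}$$

If $i\in I^-\cup I^+$, the polynomial vanishes to order $q_i$ at $\bar\tau$. So the $q_i$th derivative of $v_i^k$ stays bounded as its support shrinks, and its $L^2$ norm can be made less than $\varepsilon$. Then use (3) and (7).

Otherwise, the contribution of $i$ is
$$\nu_i'\big(v^k_{i,\tau'}-v^k_{i,\tau}\big)+v^k_{i,\tau}\Delta\nu_i .$$
It is zero if $i\in I^0$. If $i\notin I^0$, then $v^k_{i,\bar\tau}=0$, so $|v^k_{i,\tau}|\le\varepsilon$ in a small neighborhood. This proves (10).

c) *A Lipschitz parametrization.* With $\lambda:=\lambda(\alpha)$ and $\gamma:=\Pi\beta$, write
$$e=\Big(\lambda_1v^1+\lambda_2v^2,\ \sum_k\gamma_kh_k\Big)+e^\perp .$$
In the manner of Minty (1962), introduce $\xi:=\gamma-K\Pi u\in\mathbb R^l$. Put
$$\rho:=|\Delta\xi|+|\Delta\tau|+\|\Delta e^\perp\|.$$
Then $|\Delta\gamma|\le d\le C_0(\|\Delta u\|_2+\rho)$.

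Subtract the equations $\Phi=0$ of the two elements. In a small neighborhood, the coefficient of $\Delta\lambda$ is close to the identity matrix. So (9) gives
$$|\Delta\lambda|\le C_0\big(d+|\Delta\tau|+\|\Delta e^\perp\|\big)\le C_0(\|\Delta u\|_2+\rho).\tag{11}$$

Now use (8). We have $K|\Pi\Delta u|^2-\Delta\gamma\cdot\Pi\Delta u=-\Delta\xi\cdot\Pi\Delta u$. The terms containing $\Delta e^\perp$ are at most $C\rho d$, by (3) and (7) with a fixed cutoff near time $0$. With (10) and (11), we obtain
$$c\|\Delta u\|_2^2\le C_0\varepsilon\|\Delta u\|_2^2+C\rho\,(\|\Delta u\|_2+\rho).$$
Choose $\varepsilon$ with $C_0\varepsilon\le c/2$. Then $\|\Delta u\|_2\le C\rho$, and hence $|\Delta\lambda|+|\Delta\gamma|\le C\rho$.

d) *Conclusion.* On the neighborhood, we thus have $(\lambda,\gamma)=\Psi(\xi,\tau,e^\perp)$ with $\Psi$ Lipschitz, and $(\xi,\tau)$ stays in a compact set $\mathcal K\subset\mathbb R^{l+1}$. Extend each component of $\Psi$ to a Lipschitz function on the whole space. The set of all $e$ satisfying this equation for some $(\xi,\tau)\in\mathcal K$ is closed. For fixed $e^\perp$, it is a Lipschitz image of $\mathcal K$ in $\mathbb R^{l+2}$, hence null. So it is thin. ∎

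To apply the lemma, say that $\alpha_i^{(k)}$ has *level* $k-q_i$. Each quantity in the table is locally a smooth function of $(\kappa^\pm,\operatorname{jet}_\tau e)$. Indeed $w_{I,\tau}=0$, and nearby marked extremals lie on the same branch of the implicit function. Each involves no derivative of $\alpha$ above the stated level, and depends nontrivially on free derivatives of that level.

| Quantity | Used when | Level | Differential at that level |
|---|---|---|---|
| $x^{(k)}_{i,\tau}$, $k<q_i$ | $\alpha_i^{(k)}$ is free | $k-q_i$ | $i$th coordinate |
| $c_j^k(\tau)$ | $j\notin I$ | $k$ | $L_j^I$ |
| $b_i^k(\tau)$ | $i\in I$ | $k$ | row $i$ of $-A$ |

Two such quantities satisfy the rank condition if their levels differ, or if their levels are equal and their differentials are independent. We then call them *independent*. There are finitely many types, so by Lemma 3, for generic $e$, two given independent quantities never vanish together.

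## 5. Accumulation of junction points

### 5.1. First order constraints

The next proof combines a monotonicity formula in the spirit of Weiss (1999) with the nondegeneracy argument of the obstacle problem (see Caffarelli, 1998).

**Lemma 4.** *Let $x\in W^{2,\infty}(0,\delta,\mathbb R^k)$ and $\lambda\in L^\infty(0,\delta,\mathbb R^k)$ satisfy*
$$B\ddot x=\psi-\lambda,\qquad x\ge0,\quad\lambda\ge0,\quad \lambda\cdot x=0 .$$
*Here $B$ is Lipschitz, symmetric and uniformly positive definite, and $\psi$ has bounded variation. Assume that each $x_i$ takes both zero and positive values at arbitrarily small positive times. Then $\psi_t\to0$ and $\ddot x_t\to0$ as $t\downarrow0$.*

*Proof.* Let $\psi^*$ be the limit of $\psi$ at $0$. We have $x_0=\dot x_0=0$, and $\dot x_i=\ddot x_i=0$ a.e. on $\{x_i=0\}$. So, with $F=F(t):=\{i;\ x_{i,t}>0\}$, almost everywhere
$$\lambda\cdot\dot x=\lambda\cdot\ddot x=0,\qquad \ddot x_F=B_{FF}^{-1}\psi_F,\qquad \ddot x_i=0\quad(i\notin F).\tag{12}$$
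In particular, the distance from $\ddot x_t$ to a fixed finite set $\mathcal S$ tends to zero. It suffices to prove that $\psi^*=0$.

a) The function $V:=\dot x/t$ is bounded, and $t\dot V=\ddot x-V$. The function $W:=\psi\cdot V-\frac12V\cdot BV$ is also bounded. By (12),
$$dW=(\ddot x-V)\cdot B(\ddot x-V)\,\frac{dt}{t}+V\cdot d\psi-\tfrac12V\cdot\dot BV\,dt .$$
Hence $\int_0^\delta|\ddot x-V|^2\,dt/t<\infty$. As $V$ is Lipschitz in $\log t$, this forces $\operatorname{dist}(V_t,\mathcal S)\to0$. By continuity, $V$ converges to a point of $\mathcal S$. Each $V_i$ has zeros arbitrarily close to $0$, so $V\to0$. Thus $x_t=o(t^2)$.

b) Averaging the equation over $(0,t)$ gives $\psi^*=\lim t^{-1}\int_0^t\lambda\,ds\ge0$. Suppose that $\psi^*\ne0$, and set $\zeta:=\psi^*\cdot x\ge0$. Where $\zeta>0$ we have $\psi^*_F\ne0$, so for small $t$
$$\ddot\zeta=\psi_F^*\cdot B_{FF}^{-1}\psi_F^*+o(1)\ge c>0 .$$
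Where $\zeta=0$ we have $\ddot\zeta=0$ a.e. So $\zeta$ is convex and nondecreasing near $0$. It is positive at arbitrarily small times, hence at all small positive times. Then $\zeta_t\ge ct^2/2$, which contradicts a). ∎

### 5.2. Interaction with one second order constraint

*Proof of Theorem 1.* By Section 4, for generic $e$ the following hold for every regular extremal, time $\tau$, side, and distinct $i,j\in I$.

- **(G1)** $b_i^1(\tau)$ and $b_j^1(\tau)$ are not both zero.
- **(G2)** $b_i^{q_i}(\tau)$ and $b_i^{q_i+1}(\tau)$ are not both zero.
- **(G3)** If $b^1_i(\tau)=0$, then $b_j^2$, $\ A_{ii}b_j^2-A_{ij}b_i^2\ $ and $\ A_{jj}b_i^2-A_{ij}b_j^2\ $ are nonzero at $\tau$.

In (G3), the three expressions have level two, and their differentials at that level are nontrivial combinations of rows of $A$.

Fix such an $e$. Suppose that $J\neq\emptyset$ consists of a set $J_1$ of first order constraints and possibly one second order constraint, which we label $2$. Then $J\subset I$, and $x_i=0$ on the side interval for $i\in I\setminus J$. So (6) gives
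$$A_{JJ}\dot w_J=\dot\eta_J-b_J^1 .\tag{13}$$
An *excursion* of $i$ is a component of $\{x_i>0\}$ whose closure lies in the side interval. Each $i\in J$ has excursions arbitrarily close to $\tau$. For $i\in J_1$, let $\lambda_i:=-\dot\eta_i\ge0$ be the density of $\mu_i$.

a) We claim that
$$\dot w_I\to0\ \text{ at }\tau,\qquad b^1_i(\tau)=0\ \text{ for } i\in J_1.\tag{14}$$
If $J=J_1$, this is Lemma 4 applied to (13), reversing time if necessary.

If $2\in J$, put $M:=\dot\eta_2$ and $N:=M-b_2^1$. The function $M$ is nondecreasing, and constant on the excursions of $2$. So $N$ has bounded variation. Row $2$ of (13) reads $A_{2J_1}\ddot x_{J_1}+A_{22}\dddot x_2=N$. Eliminating $\dddot x_2$ from the other rows gives
$$B\ddot x_{J_1}=\psi-\lambda,\qquad \psi:=-b^1_{J_1}-A_{J_12}N/A_{22},$$
where $B$ is the Schur complement of $A_{22}$ in $A_{JJ}$. By Lemma 4, $\psi$ and $\ddot x_{J_1}$ tend to zero. Hence $\dddot x_2$ has a limit. This limit is zero, since the zeros of $\ddot x_2$ accumulate at $\tau$. So $N\to0$, and (14) follows.

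By (G1), $J_1$ has at most one element, which we label $1$. By (6) and (14),
$$\frac{d}{dt}b^k\to b^{k+1}(\tau),\qquad w_I=o(|t-\tau|).\tag{15}$$
If $1\in J$, put $\omega:=-b_1^1$. By (G2), $\omega_t/(t-\tau)$ has a nonzero limit, so $\omega$ has a constant strict sign on the side interval.

b) *The case $J=\{1\}$.* On an excursion, $A_{11}\ddot x_1=\omega$ has a strict sign. This is impossible, since $\dot x_1$ vanishes at both ends.

c) From now on $2\in J$. We use two observations.

First, consider an excursion of $2$. At its ends $\ddot x_2\ge0$, and over it $\ddot x_2$ has zero integral without being identically zero. So $\ddot x_2$ attains a negative minimum at an interior point, which we call $s$.

Second, let $F\to0$ at $\tau$, with $dF=\sigma\,dM+\rho\,dt$, where $\sigma\ge0$ and $\rho$ has a constant strict sign. Then:

> **(S)** $F$ is continuous on each excursion of $2$, and at any zero inside one it passes from positive to negative values.

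Indeed, if $\rho<0$, then $F$ strictly decreases on each excursion. If $\rho>0$, then $F$ strictly increases on the whole side interval and tends to zero at one end, so it has no zero.

In particular, inside an excursion of $2$, a function whose derivative is a continuous positive multiple of such an $F$ has no local minimum.

d) *The case $J=\{2\}$.* Here $A_{22}\dddot x_2=N$. By (6), $\frac d{dt}b_2^1=b_2^2+\gamma N$ with $\gamma$ bounded. The function $F:=N\exp\int\gamma$ satisfies
$$dF=\Big(\exp\int\gamma\Big)\big(dM-b_2^2\,dt\big).$$
By (G2) and (15), $b_2^2$ has a constant strict sign. So $F$ satisfies (S), which contradicts the minimum of $\ddot x_2$ at $s$.

e) *The case $J=\{1,2\}$.* The equations are
$$A_{11}\ddot x_1+A_{12}\dddot x_2=\omega-\lambda_1,\qquad A_{12}\ddot x_1+A_{22}\dddot x_2=N.\tag{16}$$
Recall that $B\ddot x_1=\psi-\lambda_1$, with $\psi=\omega-A_{12}N/A_{22}$. Where $x_1>0$, $\dddot x_2$ is a positive multiple of $\tilde N:=N-A_{12}\,\omega/A_{11}$.

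If $A_{12}$ vanishes at $\tau$, then $\psi=\omega+o(|t-\tau|)$ has a strict sign, and we conclude as in b).

Otherwise, by (15) and (G3),
$$dN=dM+\rho_1dt,\qquad d\tilde N=dM+\rho_2dt,\qquad d\psi=-\frac{A_{12}}{A_{22}}dM+\rho_3dt,$$
where $\rho_1,\rho_2,\rho_3$ have nonzero limits at $\tau$. Reversing time and changing the signs of $A_{12},M,N,\tilde N$ preserves (16) and all these properties. So we may assume that $A_{12}<0$, with $\tau$ at either end of the side interval. Then $N$, $\tilde N$ and $\psi$ satisfy (S).

Choose an excursion of $2$ with zeros of $x_1$ on both sides of it in the side interval, and let $s$ be as in c). We show that an excursion of $1$ starts at $s$, and that $\omega>0$.

1. By (S) for $\tilde N$, we cannot have $x_{1,s}>0$. So $x_{1,s}=\dot x_{1,s}=0$.
2. If $\psi_s\le0$, then $\psi<0$ just after $s$, by (S). Then $\ddot x_1<0$ there, which violates $x_1\ge0$. So $\psi_s>0$. Near $s$, $\ddot x_1$ equals $\psi/B$ or $0$ a.e., so $x_1$ is convex.
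3. Near $s$ we get $A_{22}\dddot x_2=N+|A_{12}|\ddot x_1\ge N$. Since $\ddot x_2$ has a minimum at $s$, this gives $N_s\le0$. By (S), $N<0$ just after $s$.
4. If $x_1$ vanished just after $s$, then $\ddot x_2$ would decrease there. So, by convexity, $s$ is the left end of an excursion $(s,s')$ of $1$.
5. We have $\omega_s=\psi_s+A_{12}N_s/A_{22}>0$. Hence $\omega_t\ge c|t-\tau|$ on the side interval, for some $c>0$.

Now set $\Theta:=A_{11}\dot x_1+A_{12}\ddot x_2$. Then $\Theta_s>0$. By (15) and (16), on $(s,s')$,
$$\dot\Theta=\omega+O(|w_I|)>0 .$$
So $\Theta>0$ on $(s,s')$.

The function $\dot x_1$ attains a negative minimum at some $t\in(s,s')$. By (S) for $\psi$, this time is not inside an excursion of $2$. Therefore $x_{2,t}=0$ and $\ddot x_{2,t}\ge0$. This gives $\Theta_t<0$, a contradiction. ∎

**Remark 1.** The constraints of $I\setminus J$, which stay active on the side interval, may have any order. Theorems 1 and 2 also give the conclusion of Corollary 1(iii) with any number of constraints of orders one and two, for the regular extremals along which no two second order constraints are active at the same time.

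## 6. Well-posedness of the shooting algorithm

We prove Theorem 2 in two steps.

### 6.1. Nondegeneracy of junctions

Consider a regular extremal with finitely many junction points. We show that any failure of (N1)-(N4) makes two independent quantities of Section 4 vanish together. Only finitely many pairs occur, so this does not happen for generic $e$.

a) *Touch points.* At a touch point $\tau$ of constraint $i$, we have $x_i=\dot x_i=0$. If $\mu_i(\{\tau\})=0$, all derivatives of $\alpha_i$ are free, and these two quantities have different levels. Here $x_{i,\tau}^{(q_i)}$ is read as $c_i^0(\tau)$. So generically $\mu_i(\{\tau\})>0$, and then $q_i\ge2$ by Lemma 1. The quantities $\dot x_{i,\tau}$ and $\ddot x_{i,\tau}$ are independent as well. This proves (N2).

b) *Simultaneous junctions.* A touch point of constraint $i$ gives the relation $\dot x_{i,\tau}=0$. It has negative level and involves only $\dot\alpha_i$. An entry or exit point gives $c_i^0(\tau)=0$ on the inactive side, by continuity of $w_i$. This relation has level zero.

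For two distinct constraints $i,j$, these relations are independent if one of them comes from a touch point. By (5), they are also independent if both constraints enter, or both exit.

Suppose finally that $i$ enters and $j$ exits, so that $i\in I^+\setminus I^-$ and $j\in I^-\setminus I^+$. The form $L_i^{I^-}$ vanishes on column $j$ of $\Gamma$. On column $i$ its value is a Schur complement, which is positive by (H2). The symmetric statements hold for $L_j^{I^+}$, so the two forms are independent. This proves (N1).

c) *Entry and exit points.* On the inactive side, $c_i^0(\tau)=0$, and $c_i^1(\tau)$ has a different level. So $c_i^1(\tau)\neq0$, that is, $[\dot w_{i,\tau}]\ne0$.

Let $I$ be the set of constraints active at $\tau$, and let $A=\Gamma_{II}^{-1}$. By (N1), $w_j$ vanishes near $\tau$ for $j\in I\setminus\{i\}$. For $j\notin I$, $\eta_j$ is smooth near $\tau$. So (4) gives
$$[\dot\eta_{j,\tau}]=A_{ji}[\dot w_{i,\tau}],\qquad j\in I.\tag{17}$$
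In particular $\dot\eta_i$ jumps. Since $\eta_i$ is of class $C^1$ when $q_i\ge3$, we get $q_i\le2$. This proves (N3).

d) *Multipliers.* If the density of $\mu_i$ vanishes inside an arc where $i$ is active, it has a double zero. This contradicts (G2). If it vanishes at an end $\tau$ of the arc, then $b_i^{q_i}(\tau)=0$, a relation of positive level. But $\tau$ is a junction point, so b) provides a second relation, of level at most zero. This proves (N4).

### 6.2. Invertibility of the Jacobian

We use the following case of Theorem 4 of BH, a local result. At a nondegenerate regular extremal, $\mathcal F$ is defined and smooth near the associated vector $\theta$, and vanishes at $\theta$. For $v\in L^2$, let $z$ solve $\dot z=f_uv+f_yz$, $z_0=0$, and set
$$\mathcal J(v):=\int_0^TH_{(u,y)^2}(v,z)^2dt+\phi''(y_T)(z_T,z_T)+\sum_i\int_0^Tg_i''(y)(z,z)\,d\mu_i+\sum_{i,\tau}\mu_i(\{\tau\})\frac{(g^{(1)}_{i,y}z_\tau)^2}{\ddot x_{i,\tau}} .$$
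The last sum runs over the touch points $\tau$ of each constraint $i$. *If $\mathcal J(v)\ge c\|v\|_2^2$ for some $c>0$ and all $v$, then $D_\theta\mathcal F$ is invertible.*

Fix a nondegenerate regular extremal, with data $\bar e$, control $\bar u$ and shooting vector $\bar\theta$. By (H3), $\mathcal J(v)\ge c\|v\|_2^2-C\|z\|_\infty^2$. As in Lemma 2, choose $K$ and smooth $h_1,\dots,h_l$ such that $\mathcal J(v)+K|\Pi v|^2$ is coercive.

Add to $(P_{\bar e})$ the states $\dot\chi_k=h_k\cdot u$, starting from zero, and the final cost $\frac K2|\chi_T-\Pi\bar u|^2$. Our extremal is a nondegenerate regular extremal of the new problem, with zero costate for $\chi$. Its quadratic form is now coercive, so the new shooting Jacobian is invertible.

The costate of $\chi$ is a constant $\gamma\in\mathbb R^l$. Its only effect on the other equations is to add $\sum_k\gamma_kh_k$ to $\beta$. The new shooting mapping is therefore
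$$(\theta,\gamma)\mapsto\Big(\mathcal F\big(\theta,\ \bar e+(0,\textstyle\sum_k\gamma_kh_k)\big),\ \ \gamma-K(\chi_T-\Pi\bar u)\Big).$$
Its first component has a surjective derivative. So, with $V$ the span of the $(0,h_k)$, the derivative of $\mathcal F$ along $\theta$ and $V$ is onto at $(\bar\theta,\bar e)$. It remains onto for $\theta$ in a compact neighborhood of $\bar\theta$ and $e$ in a closed neighborhood of $\bar e$.

Let $Z$ be the set of these $e$ for which $\mathcal F=0$ and $\det D_\theta\mathcal F=0$ at one of these $\theta$. It is closed. By the parametric form of Sard's theorem, it is null in each translate of $V$. So $Z$ is thin.

There are countably many ordered lists of junctions. For each list, the nondegenerate extremals form a space with a countable base, for convergence of $(e,u,\theta)$. Those close to the fixed extremal use the same branches of the implicit functions, so they are zeros of the same mapping $\mathcal F$. Hence countably many sets $Z$ cover all $e$ having a nondegenerate extremal with singular Jacobian. Together with Section 6.1, this proves Theorem 2. ∎

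## 7. Sharpness: two academic problems

*Proof of Theorem 3.* After renumbering, one of the following holds.

- $q_1\ge3$. Let $S:=\{1\}$, and let $Q$ be the $r\times r$ identity matrix.
- $q_1=q_2=2$. Let $S:=\{1,2\}$, and let $Q$ be the identity except for $Q_{12}=Q_{21}=-\frac12$.

Write $q:=q_1$. With $T=6$, consider the chains of integrators
$$\text{Min}\int_0^6\big(\tfrac12u\cdot Qu+\beta\cdot u\big)dt;\qquad \xi_i^{(q_i)}=u_i,\qquad -\xi_i\le\alpha_i,\quad i\in\{1:r\}.$$
Here $\pi=0$, and (2) reduces to $Qu+\beta=\eta$. The first case is a variant of the examples of Robbins (1980) and Milyutin (2000).

a) *Reference data.* For $i\in S$, take a smooth $\bar\xi_i\ge0$ with zero set $[1,5]$. Take a multiplier $\bar\mu_i$ whose density is smooth, nonnegative, supported in $[1,5]$ and equal to $1$ on $[2,4]$. For $i\notin S$, take $\bar\xi_i=1$ and $\bar\mu_i=0$. Use the initial state of $\bar\xi$, and set $\bar e:=(0,\bar\eta-Q\bar u)$. By convexity, $\bar\xi$ is optimal for $\bar e$.

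The trajectory $\bar\xi_i+t^{q_i}$ is strictly feasible. So for $e$ near $\bar e$ there is a unique solution, it has a multiplier, and its control tends to $\bar u$ in $L^2$ as $e\to\bar e$. In particular (H1) holds, and the constraints outside $S$ are inactive. Since $q\ge2$, $\eta$ and $u$ are continuous. The solution is thus a regular extremal.

b) *A common boundary arc persists.* We use an energy argument of the kind developed by Bernis (1982). Write $x$ for $x_S$. On $(2,4)$,
$$\mu_S=(-1)^qQ_{SS}\,x^{(2q)}+\omega,\qquad \omega:=(-1)^q\big(\beta_S^{(q)}-Q_{SS}\alpha_S^{(2q)}\big),$$
and the components of $\omega$ exceed $\frac12$ for $e$ near $\bar e$.

For $\frac12\le\rho<\rho+\delta\le1$, let $D_\rho:=(3-\rho,3+\rho)$ and $Y(\rho):=\int_{D_\rho}|x|^2dt$. Take a cutoff $\chi\ge0$ equal to $1$ on $D_\rho$ and supported in $D_{\rho+\delta}$, with $|\chi^{(k)}|\le C\delta^{-k}$. Since $x\cdot\mu_S=0$,
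$$\int Q_{SS}\,x^{(q)}\cdot(\chi^{2q}x)^{(q)}dt+\int\chi^{2q}\,\omega\cdot x\,dt=0 .\tag{18}$$
Let $n_k:=\delta^k\|\chi^kx^{(k)}\|_{L^2(D_{\rho+\delta})}$. Integration by parts gives $n_k^2\le Cn_{k-1}(n_{k+1}+n_k)$ for $0<k<q$, and hence $n_k\le\varepsilon n_q+C_\varepsilon n_0$. Expanding (18) and using $x\ge0$, we obtain
$$\int_{D_\rho}\big(|x^{(q)}|^2+|x|\big)dt\le C\delta^{-2q}\,Y(\rho+\delta).$$
On $D_\rho$ we have $\|x\|_\infty\le C(\|x^{(q)}\|_2+\|x\|_2)$, so
$$Y(\rho)\le\|x\|_1\|x\|_\infty\le C\delta^{-3q}\,Y(\rho+\delta)^{3/2}.$$
Iterating with $\rho_k=\frac12+2^{-k-1}$ gives $Y(\frac12)=0$ as soon as $Y(1)$ is small. This holds for $e$ in an open neighborhood $O$ of $\bar e$. So all constraints of $S$ are active on $D_{1/2}$.

c) *Conclusion.* Let $e\in O$ lie outside the negligible set of Theorem 2, and suppose that the solution has finitely many junction points. Then it is nondegenerate. In the first case, this contradicts (N3).

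In the second case, let $\tau$ be the left end of an arc on which both constraints are active. By (N1), just one of them enters at $\tau$, say the first. By (N3) and $x_1\ge0$, we have $[\dddot x_{1,\tau}]>0$. Here $A=Q_{SS}$, so (17) gives
$$\mu_2(\{\tau\})=[\dot\eta_{2,\tau}]=-\tfrac12[\dddot x_{1,\tau}]<0,$$
which is impossible. ∎

**Remark 2.** (i) The second problem rests on an effect pointed out in BH: a junction of one constraint makes the multipliers of the other active constraints jump. With two second order constraints, this jump can have the wrong sign whichever of them enters last.

(ii) Corollary 1 classifies lists of orders. It does not say that every problem with $\sum_i(q_i-1)\ge2$ has infinitely many junction points.

(iii) We have not treated control constraints, constraints active at the final time, or genericity under autonomous perturbations only.

## References

Bernis, F. (1982) Compactness of the support in convex and non-convex fourth order elasticity problems. *Nonlinear Analysis* **6**, 1221–1243.

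Bonnans, J.F. and Hermant, A. (2009a) Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **26**, 561–598.

Bonnans, J.F. and Hermant, A. (2009b) Revisiting the analysis of optimal control problems with several state constraints. *Control and Cybernetics* **38** (4A).

Borisov, V.F., Gael, V.V. and Zelikin, M.I. (2012) Chattering regimes and Lagrangian manifolds in problems with phase constraints. *Izvestiya: Mathematics* **76** (1), 1–38.

Bryson, A.E., Denham, W.F. and Dreyfus, S.E. (1963) Optimal programming problems with inequality constraints I: necessary conditions for extremal solutions. *AIAA Journal* **1**, 2544–2550.

Caffarelli, L.A. (1998) The obstacle problem revisited. *J. Fourier Anal. Appl.* **4**, 383–402.

Dontchev, A.L. and Hager, W.W. (1998) Lipschitzian stability for state constrained nonlinear optimal control. *SIAM J. Control Optim.* **36**, 698–718.

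Figalli, A., Ros-Oton, X. and Serra, J. (2020) Generic regularity of free boundaries for the obstacle problem. *Publ. Math. IHÉS* **132**, 181–292.

Hager, W.W. (1979) Lipschitz continuity for constrained processes. *SIAM J. Control Optim.* **17**, 321–338.

Hunt, B.R., Sauer, T. and Yorke, J.A. (1992) Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27**, 217–238.

Jacobson, D.H., Lele, M.M. and Speyer, J.L. (1971) New necessary conditions of optimality for control problems with state-variable inequality constraints. *J. Math. Anal. Appl.* **35**, 255–284.

Karamzin, D., Zhukova, A., Chertovskih, R. and Aguiar, P.A. (2026) Time-optimal elevator control with higher-order state constraints: analysis and computation of boundary contacts. arXiv:2609.11348.

Malanowski, K. and Maurer, H. (1998) Sensitivity analysis for state constrained optimal control problems. *Discrete Contin. Dynam. Systems* **4**, 241–272.

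Maurer, H. (1979) On the minimum principle for optimal control problems with state constraints. Schriftenreihe des Rechenzentrums 41, Universität Münster.

Milyutin, A.A. (2000) On a certain family of optimal control problems with phase constraint. *J. Math. Sci.* **100** (5), 2564–2571.

Minty, G.J. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346.

Monneau, R. (2003) On the number of singularities for the obstacle problem in two dimensions. *J. Geom. Anal.* **13**, 359–389.

Robbins, H.M. (1980) Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* **31**, 85–99.

Schaeffer, D.G. (1974) An example of generic regularity for a non-linear elliptic equation. *Arch. Rational Mech. Anal.* **57**, 134–141.

Spingarn, J.E. and Rockafellar, R.T. (1979) The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4**, 425–430.

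Wang, Y., Hu, C., Li, Z., Lin, Y., Lin, S. and He, S. (2024) Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints. arXiv:2403.17675.

Weiss, G.S. (1999) A homogeneity improvement approach to the obstacle problem. *Invent. Math.* **138**, 23–50.
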